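# A SHORT PROOF OF THE NEAR-OPTIMALITY OF INDEX-BASED POLICIES FOR BANDITS ON PARALLEL MACHINES

Claude

*Autonomous unpublished manuscript*

Glazebrook and Wilkinson showed that finitely many irreducible bandits can be divided among parallel machines at time zero so that running a Gittins index policy on each machine loses only $O(\alpha)$ against the optimum, where $\alpha$ is the discount rate. We prove this from the definition of the index, using one optimal stopping problem and two telescoping sums. The bound is explicit and holds for every discount rate and initial state. The same method gives their other $O(\alpha)$ results and their load balancing criterion.

*Key words and phrases.* Gittins index, Lagrangian relaxation, multi-armed bandit, optimal stopping, parallel machines.

## 1. Introduction

By the theorem of Gittins and Jones (1974), a single machine serving a family of discounted bandits should always work on a bandit of largest index. With several machines, index rules are no longer optimal in general, and one asks how much they lose. At discount rate $\alpha$, total rewards are of order $1/\alpha$. For finite irreducible bandits, Glazebrook and Garbe (1999) bounded the loss of the Gittins index policy by $O(1)$. Glazebrook and Wilkinson (2000), referred to below as GW, obtained a loss of $O(\alpha)$ for a policy which never moves a bandit between machines. Dunn and Glazebrook (2004) went on to study such policies on machines of unequal speeds.

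The only earlier proof of the GW theorem known to us is the original one, which is based on the achievable region theory of Bertsimas and Niño-Mora (1996). It uses the adaptive greedy algorithm to decompose the reward over index levels. Each level gives an auxiliary control problem, whose value is bounded by a single machine relaxation and an interchange argument. The proposed policy is then evaluated level by level, and the two expressions are compared by a second order expansion in $\alpha$.

The proof below needs none of these steps, nor does it use the Gittins–Jones theorem. We charge a fixed price $\lambda$ for each unit of processing. A policy which never processes a bandit of index below $\lambda$ loses at most the interest, at rate $\alpha$, on the profit held in the bandits it keeps waiting. For a suitable $\lambda$, this waiting profit has bounded expected sum over all time, even without discounting.

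The tools are familiar. The reading of the index as a break-even charge is that of Whittle (1980) and Weber (1992). Our upper bound on the optimal reward is the Lagrangian bound of Whittle (1988); see also Adelman and Mersereau (2008). Its slack terms are the reduced costs of Bertsimas and Niño-Mora (2000). Such relaxations were used by Guha, Munagala and Shi (2010) and Farias and Madan (2011) for constant factor guarantees, and by Brown and Smith (2020) for asymptotic optimality as the number of bandits grows. Our Lemma 2 is a Markov version of a scheduling fact which goes back to Smith (1956): if weights equal processing times, total weighted waiting time does not depend on the order of service. What we add is the observation that one particular charge makes the Lagrangian bound accurate to $O(\alpha)$ for a fixed set of bandits, together with a direct proof of this.

Section 2 gives the model and the bound in terms of waiting profit. Section 3 completes the proof of the main theorem (Theorem 2 and Lemma 3 of GW). The later sections are supplements. Section 4 recovers Lemma 4 and Theorem 3 of GW, and Section 5 refines the constant and relates it to load balancing.

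## 2. The model and a suboptimality bound

There are $M$ machines and $B>M\ge 1$ bandits. Bandit $b$ is an irreducible Markov chain on a finite set $E_b$. Bandits of one type share their state space, transition law and rewards. We take the state spaces of different types to be disjoint, so that $P_{ij}$ and $r(i)$ can denote transition probabilities and reward rates throughout. Write $Pf(i)=\sum_j P_{ij}f(j)$.

At each epoch $t=0,1,2,\dots$ a policy uses the history so far to select a set $A_t$ of $M$ bandits. These make independent transitions, while the others *wait* and keep their states. Let $X_b(t)$ be the state of bandit $b$ at time $t$, and let $\mathbf k=(k_1,\dots,k_B)$ be the initial state. Processing a bandit in state $i$ at time $t$ earns $r(i)\int_t^{t+1}e^{-\alpha s}\,ds$. With $\theta=e^{-\alpha}$ and $c=(1-\theta)/\alpha\le 1$, policy $\pi$ therefore earns

$$
R^\pi(\mathbf k)=c\,\mathbb E_\pi\sum_{t\ge0}\theta^t\sum_{b\in A_t}r(X_b(t)).
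$$

Put $R^{OPT}(\mathbf k)=\sup_\pi R^\pi(\mathbf k)$.

Our bounds involve two constants, neither of which depends on $\alpha$. The first is $\Delta=\max r-\min r$. The second, $H$, is the largest mean time that any bandit, processed continuously, takes to reach one given state from another. It is finite by irreducibility.

Let $X(t)$ be a single bandit processed continuously from state $i$. Its Gittins index is

$$
G(i)=\sup_{\tau\ge1}\frac{\mathbb E_i\sum_{t<\tau}\theta^t\,r(X(t))}{\mathbb E_i\sum_{t<\tau}\theta^t},\tag{1}
$$

where $\tau$ ranges over stopping times, possibly infinite. This is the classical definition [Gittins (1979)]; the algorithm used in GW computes the same numbers [Bertsimas and Niño-Mora (1996)]. Clearly $G(i)\ge\min r$. We call

$$
\gamma_b=\min_{i\in E_b}G(i)
$$

the *floor* of bandit $b$.

Fix a charge $\lambda\ge\min r$. The profit available from a bandit in state $i$ is

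$$
W(i)=\sup_{\tau\ge0}\ \mathbb E_i\sum_{t<\tau}\theta^t\{r(X(t))-\lambda\}\ \ge 0.\tag{2}
$$

Define also

$$
\sigma=\inf\{t\ge0:\ G(X(t))\le\lambda\},\qquad h(i)=\mathbb E_i\,\sigma .
$$

If $\gamma_b\le\lambda$, then $E_b$ contains a state of index at most $\lambda$, and so $h\le H$ on $E_b$.

**LEMMA 1.** (i) *$W(i)\ge r(i)-\lambda+\theta PW(i)$, with equality if $G(i)\ge\lambda$.*

(ii) *The supremum in* (2) *is attained by $\sigma$. Hence $W(i)\le\Delta h(i)$ whenever $h(i)$ is finite.*

**PROOF.** Let $C(i)$ be the supremum in (2) restricted to $\tau\ge1$. Then $W=\max(0,C)$, and conditioning on the first transition gives $C=r-\lambda+\theta PW$. For $\tau\ge1$, the expectation in (2) equals $D(\rho-\lambda)$, where $\rho$ is the ratio in (1) and $D\in[1,(1-\theta)^{-1}]$ is its denominator. Thus $G(i)\ge\lambda$ implies $C(i)\ge0$, which proves (i). Likewise $G(i)\le\lambda$ implies $C(i)\le 0$, and so $W(i)=0$.

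Iterating the equality in (i) up to time $\sigma\wedge n$, and using $W(X(\sigma))=0$ when $\sigma$ is finite, we get

$$
W(i)=\mathbb E_i\sum_{t<\sigma\wedge n}\theta^t\{r(X(t))-\lambda\}+\theta^n\,\mathbb E_i[W(X(n));\ \sigma>n].
$$

Letting $n\to\infty$ shows that $\sigma$ is optimal. Each summand is at most $\Delta$, so $W(i)\le\Delta h(i)$. □

**THEOREM 1** (Loss is bounded by interest on waiting profit). *If $\pi$ never processes a bandit whose current index is below $\lambda$, then*

$$
R^{OPT}(\mathbf k)-R^\pi(\mathbf k)\le\alpha\,\mathbb E_\pi\sum_{t\ge0}\ \sum_{b\notin A_t}W(X_b(t)).\tag{3}
$$

**PROOF.** Put $V_t=\sum_{b=1}^B W(X_b(t))$, and let $\mathcal F_t$ be the history up to and including the choice of $A_t$. Apply Lemma 1(i) to the bandits in $A_t$. Since the others do not move, every policy satisfies

$$
\sum_{b\in A_t}r(X_b(t))\le M\lambda+V_t-\theta\,\mathbb E(V_{t+1}\mid\mathcal F_t)-(1-\theta)\sum_{b\notin A_t}W(X_b(t)),
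$$

and $\pi$ satisfies this with equality. Multiply by $c\theta^t$, take expectations and sum over $t$. As $V_t$ is bounded, the terms in $V$ telescope, and for every policy $\pi'$,

$$
R^{\pi'}(\mathbf k)\le\frac{M\lambda}{\alpha}+cV_0-c(1-\theta)\,\mathbb E_{\pi'}\sum_{t\ge0}\theta^t\sum_{b\notin A_t}W(X_b(t)),
$$

with equality when $\pi'=\pi$. Since $W\ge0$, it follows that $R^{OPT}(\mathbf k)\le M\lambda/\alpha+cV_0$. Subtract the equality for $\pi$ and use $c(1-\theta)\theta^t\le\alpha$. □

## 3. Index policies with a fixed allocation of bandits to machines

Let $\boldsymbol\beta=(\beta_1,\dots,\beta_M)$ be a partition of the bandits into nonempty sets. Under the policy $\pi_G(\boldsymbol\beta)$, machine $m$ always processes a bandit of largest current index in $\beta_m$. Number the bandits so that

$$
\gamma_1\ge\gamma_2\ge\dots\ge\gamma_B .
$$

Ties, both in this numbering and in the policy, may be broken in any way. The partition proposed by GW is

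$$
\tilde{\boldsymbol\beta}=\big(\{1\},\dots,\{M-1\},\{M,M+1,\dots,B\}\big).
$$

Their main result follows, with an explicit constant.

**THEOREM 2.** *For every $\alpha>0$ and every initial state $\mathbf k$,*

$$
R^{OPT}(\mathbf k)-R^{\pi_G(\tilde{\boldsymbol\beta})}(\mathbf k)\le\alpha\,\Delta H^2\binom{B-M+1}{2}.\tag{4}
$$

*In particular, $R^{OPT}(\mathbf k)-\sup_{\boldsymbol\beta}R^{\pi_G(\boldsymbol\beta)}(\mathbf k)\le O(\alpha)$, uniformly in $\mathbf k$.*

In view of Theorem 1, we only have to control the waiting at one machine.

**LEMMA 2.** *Suppose that a machine has sole charge of a set $\beta$ of bandits and always processes one of largest index. If $\gamma_b\le\lambda$ for all $b\in\beta$, then*

$$
\mathbb E\sum_{t\ge0}\ \sum_{b\in\beta\setminus A_t}h(X_b(t))\le\sum_{\substack{a,b\in\beta\\ a<b}}h(k_a)h(k_b).
$$

**PROOF.** Define the bounded nonnegative quantities

$$
S_t=\sum_{b\in\beta\setminus A_t}h(X_b(t)),\qquad \Psi_t=\sum_{\substack{a,b\in\beta\\ a<b}}h(X_a(t))\,h(X_b(t)).
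$$

If the machine processes bandit $a$ at time $t$, then

$$
\Psi_t-\Psi_{t+1}=\{h(X_a(t))-h(X_a(t+1))\}\,S_t .
$$

When the index of $a$ exceeds $\lambda$, the factor in braces has conditional mean $1$ given $\mathcal F_t$, because $h=1+Ph$ at such states. Otherwise no bandit in $\beta$ has index above $\lambda$, and so $S_t=0$. In both cases $\mathbb E(\Psi_t-\Psi_{t+1}\mid\mathcal F_t)=S_t$. Taking expectations and summing over $t$ gives $\mathbb E\sum_t S_t\le\Psi_0$. □

**PROOF OF THEOREM 2.** Take $\lambda=\gamma_M$. Machine $m$ holds bandit $m$, whose index is always at least $\gamma_m\ge\lambda$. Hence no machine ever processes a bandit of index below $\lambda$, and Theorem 1 applies. Bandits wait only at machine $M$, where all floors are at most $\lambda$. By Lemmas 1(ii) and 2, the right side of (3) is at most

$$
\alpha\,\Delta\sum_{M\le a<b\le B}h(k_a)h(k_b)\ \le\ \alpha\,\Delta H^2\binom{B-M+1}{2}.\qquad\square
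$$

*Comment.* The order $\alpha$ cannot be improved. Let $M=2$ and $B=3$. Let each bandit cycle deterministically through three states with rewards $1,1,0$, starting from the first. The first two states have index $1$, and the third has a smaller index. Under any $\pi_G(\boldsymbol\beta)$, the total reward rates are $2,2$ followed by repetitions of $1,2,1$. Processing $\{1,2\}$, $\{2,3\}$, $\{3,1\}$ and thereafter $\{1,2\}$ gives $2,2$ followed by repetitions of $2,0,2$. The second schedule earns more by $c\theta^2(1-\theta)^2/(1-\theta^3)$, which is asymptotic to $\alpha/3$.

## 4. Index policies when the largest floors coincide

GW obtain two further $O(\alpha)$ bounds when at least $M$ bandits belong to a type of largest floor (their condition $n_Q\ge M$). That condition implies $\gamma_1=\gamma_M$, which is all we need. Write $\pi_G$ for any policy which, at each epoch, processes $M$ bandits of largest index in the whole system.

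**THEOREM 3.** *Suppose that $\gamma_1=\gamma_M$.*

(a) *If $\hat{\boldsymbol\beta}$ gives every machine at least one bandit of floor $\gamma_1$, then*

$$
R^{OPT}(\mathbf k)-R^{\pi_G(\hat{\boldsymbol\beta})}(\mathbf k)\le\alpha\,\Delta H^2\sum_{m=1}^M\binom{|\hat\beta_m|}{2}.
$$

(b) *The policy $\pi_G$ satisfies*

$$
R^{OPT}(\mathbf k)-R^{\pi_G}(\mathbf k)\le\alpha\,\Delta H^2\,\frac{B(B-M)}{M}.
$$

**PROOF.** Take $\lambda=\gamma_1=\gamma_M$. Neither policy ever processes a bandit of index below $\lambda$, so Theorem 1 applies. All floors are at most $\lambda$, so $W\le\Delta h\le\Delta H$ everywhere. Part (a) follows on applying Lemma 2 to each machine.

For (b), let $N_t$ be the number of bandits with index above $\lambda$ at time $t$, and let $T=\inf\{t:N_t\le M\}$. If $N_t\le M$, the $B-M$ waiting bandits all have index at most $\lambda$. They therefore have $W=0$, and since they do not move, $N_{t+1}\le M$. Thus epochs $t\ge T$ contribute nothing to the sum in (3), while each earlier epoch contributes at most $(B-M)\Delta H$.

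Before time $T$, all $M$ processed bandits have index above $\lambda$, so $\sum_b h(X_b(t))$ falls by $M$ in conditional mean at each step. This sum is nonnegative and is initially at most $BH$. Hence $M\,\mathbb E(T\wedge n)\le BH$ for all $n$, and $\mathbb ET\le BH/M$. This proves (b). □

*Comment.* GW deduce from their $O(\alpha)$ bounds, by classical results on Markov decision processes, that the limit policies as $\alpha\to0$ are 1-optimal and average-overtaking optimal. That deduction uses only the statements of the bounds. It applies unchanged to Theorems 2 and 3, and we do not repeat it.

## 5. Refined bounds and load balancing

The analysis in GW also yields a bound which depends on the initial state and on the gaps between indices. We can recover it by sharpening the estimate $W\le\Delta h$. Let $\gamma_M=\lambda_0<\lambda_1<\dots<\lambda_L$ be the distinct index values which are at least $\gamma_M$. Write $W_l$, $\sigma_l$ and $h_l$ for $W$, $\sigma$ and $h$ at charge $\lambda_l$.

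**THEOREM 4.** *Let $\boldsymbol\beta$ be $\tilde{\boldsymbol\beta}$ or, if $\gamma_1=\gamma_M$, any partition as in Theorem* 3(a). *Then*

$$
R^{OPT}(\mathbf k)-R^{\pi_G(\boldsymbol\beta)}(\mathbf k)\le\alpha\sum_{l=0}^{L-1}(\lambda_{l+1}-\lambda_l)\sum_{m=1}^M\ \sum_{\substack{a,b\in\beta_m\\ a<b}}h_l(k_a)h_l(k_b).\tag{5}
$$

**PROOF.** By Lemma 1(ii), $\sigma_l$ is optimal at charge $\lambda_l$. Using it at charge $\lambda_{l+1}$ shows that $W_{l+1}\ge W_l-(\lambda_{l+1}-\lambda_l)h_l$. No index exceeds $\lambda_L$, so $W_L=0$, and therefore

$$
W_0\le\sum_{l=0}^{L-1}(\lambda_{l+1}-\lambda_l)\,h_l .
$$

Insert this in (3), with $\lambda=\lambda_0$. Every bandit which shares a machine has floor at most $\lambda_0$. Lemma 2 thus applies to each shared machine at each charge $\lambda_l$, and gives (5). □

For $\tilde{\boldsymbol\beta}$, only machine $M$ contributes to (5). Let $T_l$ be the sum of the passage times $\sigma_l$ of bandits $M,\dots,B$ from their initial states. Then

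$$
\sum_{M\le a<b\le B}h_l(k_a)h_l(k_b)\le\tfrac12(\mathbb ET_l)^2\le\tfrac12\,\mathbb E(T_l^2).
$$

The explicit bound (30) of GW consists of $\frac{\alpha}{2}\sum_l(\lambda_{l+1}-\lambda_l)\mathbb E(T_l^2)$ and nonnegative terms for the other machines. It therefore follows from (5).

Finally, suppose that $\gamma_1=\gamma_M$. The sum $\sum_{b=1}^B h_l(k_b)^2$ does not depend on the partition. Choosing among the partitions of Theorem 3(a) to minimize the right side of (5) is thus the same as minimizing

$$
\sum_{l=0}^{L-1}(\lambda_{l+1}-\lambda_l)\sum_{m=1}^M\Big(\sum_{b\in\beta_m}h_l(k_b)\Big)^2 .
$$

This is the load balancing objective (51) of GW, with the indices at the given discount rate in place of their limits.
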